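# Which Discrete-Time Models Result From Continuous-Time Volterra Perturbations in Phase-Amplitude Modulation-Demodulation Schemes?

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-order-hold modulator with integer carrier-to-sampling ratio, a continuous-time (CT) Volterra system **F**, and an ideal demodulator together form a discrete-time (DT) system **S**. Tanovic, Megretski, Li, Stojanovic and Osqui showed that **S** is a short-memory DT Volterra system followed by linear filters. We strengthen this to a necessary and sufficient condition. Measure error in the worst case over peak-limited inputs. Then a system is a limit of such **S**, with **F** of degree at most $d$ and depth at most $\theta>0$, if and only if it has this structure, with degree $d$, memory $\lceil\theta\rceil$ and continuous frequency responses, and satisfies one explicit identity on inputs with constant in-phase component.

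We also determine the size of the model. A product of $d$ delayed signals needs at most $d(d+1)$ finite-memory polynomial branches, and exactly that many for almost all delays, whereas the earlier formula has $4^d$ terms. For fixed carrier, degree and depth, and a bounded sum of absolute Volterra coefficients, the smallest linearly parametrized model of accuracy $\varepsilon$ has $(N+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ real coefficients, with $N$ given in closed form.

**Key Words:** nonlinear systems, Volterra series, baseband models, realizability, digital predistortion

## 1 Notation and Terminology

| | |
|---|---|
| $j$ | the imaginary unit |
| $[a:b]$ | the set $\{a,a+1,\dots,b\}$ |
| $\mathbf 1$, $\delta_l$ | the all-ones vector and the $l$-th unit vector |
| $\mathcal L$ | CT signals: bounded real functions in $L^2(\mathbb R)$ |
| $\ell$ | DT signals: square summable complex sequences on $\mathbb Z$ |
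| $\hat y$, $\hat w$ | the transforms $\int y(t)e^{-j\nu t}dt$ and $\sum_n w[n]e^{-j\Omega n}$ |

A DT input is written $w=i+jq$ with $i,q$ real. A *filter* multiplies $\hat w$ by a bounded measurable function on $[-\pi,\pi]$, its *response*. The filter is *regular* if its response is continuous on this closed interval; the values at $\pm\pi$ may differ. The filter with response $j\Omega$ is denoted by $\partial$. It maps real signals to real signals.

DT systems map $0$ to $0$. They are compared on peak-limited inputs, using the norm
$$\|\mathbf S\|=\sup\{\|\mathbf Sw\|_2/\|w\|_2:\ w\in\ell,\ 0<\|w\|_\infty\le1\}.$$
This is the worst-case version of the error vector magnitude (EVM).

An **LV** *representation with $P$ branches* is a formula
$$\mathbf Sw=\sum_{a=1}^P\mathbf L_ag_a,\qquad g_a[n]=f_a(w[n+\cdot]).$$
Here each $\mathbf L_a$ is a filter, and each $f_a$ is a real polynomial, without constant term, in finitely many samples of $i$ and $q$. The class $\mathcal V(d,m)$ consists of the systems with such a representation in which all filters are regular, all $f_a$ have degree at most $d$, and $g_a[n]$ depends only on $w[n-m],\dots,w[n]$.

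## 2 Introduction and Motivation

A digital compensator is usually fitted as a linear combination of fixed basis systems. To choose the basis well, one needs to know which DT systems the analog hardware can produce. We study this question for the chain introduced in [1]:
$$w[n]\longrightarrow\boxed{\mathbf M}\xrightarrow{\ x(t)\ }\boxed{\mathbf F}\xrightarrow{\ y(t)\ }\boxed{\mathbf H}\longrightarrow\boxed{\mathbf D}\longrightarrow v[n].$$

Time is measured in sampling intervals, and the carrier frequency is $\omega=2\pi M$ for a positive integer $M$. The modulator produces
$$x(t)=\operatorname{Re}\big(w[\lfloor t\rfloor]e^{j\omega t}\big).$$
The ideal band-pass filter $\mathbf H$ keeps the frequencies within $\pi$ of $\pm\omega$. The demodulator $\mathbf D$ is defined by $\mathbf{DHM}=\mathbf I$. The distortion is a finite real combination
$$\mathbf F=\sum_kb_k\mathbf F_{\tau^k},\qquad(\mathbf F_\tau x)(t)=\prod_{a=1}^{\beta}x(t-\tau_a)\quad\text{for }\tau\in\mathbb R^\beta,\tag{1}$$
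with $\tau^k\in[0,\theta]^{\beta_k}$ and $1\le\beta_k\le d$. A constant term would be removed by $\mathbf H$, so we omit it. Let $\mathcal S(d,\theta)$ be the set of all resulting systems $\mathbf S=\mathbf{DHFM}$.

The main theorem of [1] expresses $\mathbf{DHF}_\tau\mathbf M$, for $\tau$ of length $d$, as a sum of $4^d$ filtered monomials. It yields
$$\mathcal S(d,\theta)\subset\mathcal V(d,\lceil\theta\rceil).\tag{2}$$
The later versions [2, 3] establish the same structure, with the demodulator's equalizer made explicit in [2], and [4] carries it over to all-digital transmitters. Exact DT kernels of sampled Volterra systems are also derived in [5]. All these results go from the CT system to the DT model. To our knowledge, no converse to (2) has been proved.

Some further restriction is to be expected, because $\mathbf F$ is time invariant. In conventional baseband theory, time invariance gives phase homogeneity, $\mathbf S(e^{j\phi}w)=e^{j\phi}\mathbf Sw$; see [6], and [7] for a completeness theorem under single-tone excitation. That rule fails here, since a held signal is not band-limited and the spectral zones of different carrier harmonics overlap.

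This paper finds the rule that replaces it, and proves that it is the only restriction on the closure of $\mathcal S(d,\theta)$ inside $\mathcal V(d,\lceil\theta\rceil)$ (Theorem 3.1). The rule has a simple origin. Since $\sin\omega t$ vanishes at the sampling instants, $x$ can jump only when the in-phase component $i$ changes. If $i$ is constant, then $x$ is continuous and $\dot x=\omega\mathbf M(jw)$. On such inputs, an infinitesimal time shift is an infinitesimal phase rotation. Most of the work lies in showing that there are no other constraints.

We also replace the $4^d$-term formula by one with the fewest possible branches (Theorem 3.2). Section 4 uses the characterization to find the asymptotically optimal number of basis systems.

## 3 Main Result

A *test input* is a signal $w=c+jq$, where $c$ is a real constant and $q$ is real and finitely supported. A system in $\mathcal V(d,m)$ acts naturally on any input that is constant outside a finite set: each branch signal is a constant plus a finitely supported signal, and a regular filter multiplies the constant by its response at $\Omega=0$. The result does not depend on the representation, by the uniqueness of symbols shown below.

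**Theorem 3.1.** *Let $M,d$ be positive integers, $\theta>0$, and $m=\lceil\theta\rceil$. A system $\mathbf S$ belongs to the norm closure of $\mathcal S(d,\theta)$ if and only if $\mathbf S\in\mathcal V(d,m)$ and, for every test input $w$,*
$$\frac{d}{d\phi}\mathbf S(e^{j\phi}w)\Big|_{\phi=0}=jv+\frac2\omega\,\partial\operatorname{Re}v+\frac j{\omega^2}\,\partial^2\operatorname{Re}v,\qquad v=\mathbf Sw.\tag{3}$$

For the second result, regard the samples as variables $i_n,q_n$, and put $w_n^{\pm}=i_n\pm jq_n$. For $r\in\{\pm1\}^\beta$ and $k\in\mathbb Z^\beta$, write
$$w_k^r=\prod_aw_{k_a}^{r_a},\qquad h(r)=\sum_ar_a.$$
Let $\tau\in[0,\infty)^d$ have $\kappa$ distinct fractional parts. Let $s_0<\dots<s_\kappa=s_0+1$ be consecutive points of $\{\tau_1,\dots,\tau_d\}+\mathbb Z$. On $(s_{l-1},s_l)$, the vector $\lfloor s\mathbf 1-\tau\rfloor$ has a constant value $k(l)$. For $l\in[1:\kappa]$ and $h\in\{-d,-d+2,\dots,d\}$, define
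$$c_{l,h}=2^{-d}\sum_{h(r)=h}e^{-j\omega\,r\cdot\tau}\,w^r_{k(l)}.$$

**Theorem 3.2.** *The least number of branches in an **LV** representation of $\mathbf{DHF}_\tau\mathbf M$, allowing polynomials of any degree and any finite memory, equals the number of nonzero polynomials $c_{l,h}$. This number is at most $d(d+1)$, with equality for almost every $\tau$.*

### Proof of Theorem 3.1

We first state and prove five lemmas. They reduce the theorem to a finite-dimensional question at each frequency, and then answer that question. Throughout, $\Omega\in[-\pi,\pi]$ and $\nu=\omega+\Omega$.

Call a monomial *normal* if its largest time index is $0$. Let $[\,\cdot\,]_\Omega$ be the linear map that sends a monomial with largest index $k$ to $e^{jk\Omega}$ times its normal translate. This rule is the same in the variables $i,q$ and in the variables $w^\pm$. Let $\mathcal A_\beta$ be the complex span of the normal monomials of degree $\beta$ with indices in $[-m:0]$. Put $\mathcal A=\mathcal A_1\oplus\dots\oplus\mathcal A_d$, and fix a norm $|\cdot|$ on $\mathcal A$.

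For a polynomial $f$ without constant term and a finitely supported $w$, set
$$\langle f,w\rangle_\Omega=\sum_ne^{-j\Omega n}f(w[n+\cdot])=\langle[f]_\Omega,w\rangle_\Omega.$$
If $\mathbf Z$ has an **LV** representation, then
$$\widehat{\mathbf Zw}(\Omega)=\langle K(\Omega),w\rangle_\Omega,\qquad K(\Omega)=\sum_aL_a(\Omega)[f_a]_\Omega.$$
We call $K$ the *symbol* of $\mathbf Z$. It determines $\mathbf Z$ on $\ell$ by continuity. Conversely, each normal monomial has the same coefficient in $K(\Omega)$ as in the polynomial $w\mapsto\langle K(\Omega),w\rangle_\Omega$. Testing on the countably many finitely supported inputs with rational samples shows that $K$ is unique almost everywhere.

The class $\mathcal V(d,m)$ consists exactly of the systems with a continuous symbol $K:[-\pi,\pi]\to\mathcal A$.

**Lemma 3.3.** *On $\mathcal V(d,m)$, the norms $\|\mathbf Z\|$ and $\max_\Omega|K(\Omega)|$ are equivalent, with constants depending only on $d$ and $m$.*

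*Proof.* When $\|w\|_\infty\le1$, each monomial in $i,q$ produces a signal of norm at most $\|w\|_2$. This bounds $\|\mathbf Z\|$ by a multiple of $\max|K|$.

For the reverse bound, the degree $\beta$ part of $\mathbf Zw$ is a fixed linear combination of the signals $\mathbf Z(kw/d)$, $k\in[1:d]$. We may therefore assume that $\mathbf Z$ is homogeneous of degree $\beta$.

Take $u$ supported in $[-m:0]$ with $\|u\|_\infty\le1$. Put $U(\Omega)=\langle K(\Omega),u\rangle_\Omega$ and $p=2m+1$. For $a_l\in[0,1]$, apply $\mathbf Z$ to $\sum_{l=0}^{n-1}a_l^{1/\beta}u[\cdot-lp]$. No monomial involves two different copies of $u$, so
$$\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_{l=0}^{n-1}a_le^{-jlp\Omega}\Big|^2|U(\Omega)|^2d\Omega\le n(m+1)\|\mathbf Z\|^2.$$
Splitting into four nonnegative sequences gives the same bound, with an extra factor $16$, for complex $|a_l|\le1$.

Choose $a_l=e^{jlp\Omega_0}$ with $|\Omega_0|<\pi$, divide by $n$, and let $n\to\infty$. The weight is a Fejér kernel in $p(\Omega-\Omega_0)$, and hence
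$$|U(\Omega_0)|^2\le16p(m+1)\|\mathbf Z\|^2.$$
This bounds the polynomial $u\mapsto U(\Omega_0)$ on the unit polydisc. It therefore bounds its coefficients, which include those of $K(\Omega_0)$. ∎

Next we remove the equalizer from the demodulator; compare [2, Section 3.1]. Define $\mathbf D_0:\mathcal L\to\ell$ by $\widehat{\mathbf D_0y}(\Omega)=\hat y(\nu)$, and put $\mathbf B=\mathbf D_0\mathbf M$.

**Lemma 3.4.** *The real-linear map $\mathbf B$ is bounded with bounded inverse, and $\mathbf{DH}=\mathbf B^{-1}\mathbf D_0$. Composition with $\mathbf B^{\pm1}$ at the output preserves $\mathcal V(d,m)$ and the number of branches. For $\mathbf Z=\mathbf{BS}$, identity (3) is equivalent to*
$$\omega\frac d{d\phi}\mathbf Z(e^{j\phi}w)\Big|_{\phi=0}=(j\omega+\partial)\mathbf Zw.\tag{4}$$

*Proof.* The pulse $\sin(\omega t)1_{[0,1)}(t)$ has transform $\omega(1-e^{-j\nu})/(\omega^2-\nu^2)$. The transform of the cosine pulse is $j\nu/\omega$ times this. Therefore
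$$\mathbf Bv=\mathbf G\Big(v-\frac j\omega\partial\operatorname{Re}v\Big),\qquad G(\Omega)=\frac{\omega}{2\omega+\Omega}\cdot\frac{1-e^{-j\Omega}}{j\Omega}.$$
The response $G$ is continuous and has no zeros on $[-\pi,\pi]$. The map in parentheses leaves the real part unchanged, so its inverse is $u\mapsto u+(j/\omega)\partial\operatorname{Re}u$.

If $w=\mathbf B^{-1}\mathbf D_0y$, the real signals $\mathbf Mw$ and $y$ have the same spectrum in the pass band. Thus $\mathbf{DH}y=\mathbf{DHM}w=w$.

For real $g$, the signal $\operatorname{Re}(\mathbf Lg)$ is obtained from $g$ by the filter with response $\frac12\big(L(\Omega)+\overline{L(-\Omega)}\big)$. Hence $\mathbf B^{\pm1}$ changes only the filters of an **LV** representation, and preserves their regularity.

Finally, write $v=a+jb$, and let $v'$ be $\omega$ times the right side of (3). Both $\mathbf G^{-1}\mathbf Bv'$ and $\mathbf G^{-1}(j\omega+\partial)\mathbf Bv$ equal
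$$j\omega v+2\partial a+j\partial b-\frac j\omega\partial^2a.$$
This proves the equivalence of (3) and (4). ∎

We now need some combinatorics of time indices. Fix a degree $\beta$. The *spread* of a vector is its largest coordinate minus its smallest. Call $k\in\mathbb Z^\beta$ *admissible* if its spread is at most $m$.

An *edge* is a pair $(k,l)$ such that $k-\delta_l$ and $k$ are both admissible. The numbers $k_1,\dots,k_\beta,k_l-1$ then differ pairwise by at most $m$. So every edge can be translated by a multiple of $\mathbf 1$ into the *box* $[0:m]^\beta$.

A *tour* is a two-sided sequence of admissible vectors in which the coordinates are raised by one, one at a time, in a fixed cyclic order. Up to translation, it has $\beta$ edges $(k^l,l)$, which we normalize by $k^l_l=0$. Tours correspond to simplices of the classical Freudenthal–Kuhn triangulation. If $\tau\in[0,\theta]^\beta$ has distinct fractional parts, then $\lfloor s\mathbf 1-\tau\rfloor$ runs through a tour as $s$ increases.

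**Lemma 3.5.** *(a) Every tour arises in this way from all $\tau$ in some open ball contained in $(0,\theta)^\beta$.*

*(b) A path in the box that raises distinct coordinates, once each, is part of a tour. In particular, every edge belongs to a tour.*

*Proof.* (a) Let $k$ be a vector of the tour just before a step that increases the maximum coordinate. The next vector is admissible, so $k$ has spread at most $m-1$.

Choose $\epsilon_a\in(0,\theta-m+1)$, strictly decreasing in the order in which the coordinates are next raised. Then $\lfloor k+\epsilon+s\mathbf 1\rfloor$ runs through the tour, and $k+\epsilon$ has spread less than $\theta$. For a suitable real $C$, the vector $\tau=C\mathbf 1-k-\epsilon$ lies in $(0,\theta)^\beta$. Nearby vectors give the same tour.

(b) Continue the path by raising the unused coordinates that are smaller than $m$. This stays in the box, and afterwards all coordinates lie in $[1:m]$. Raise the remaining unused coordinates, staying in $[1:m+1]^\beta$. The total increment is $\mathbf 1$, so the path extends periodically. ∎

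Let $R$ be the derivation with $Ri_n=-q_n$ and $Rq_n=i_n$. It represents differentiation with respect to the input phase and commutes with $[\,\cdot\,]_\Omega$. Also, $Rw_k^r=jh(r)w_k^r$.

For an edge $(k,l)$ and signs $r_a$, $a\ne l$, put
$$\gamma(r,k,l)=\Big[(i_{k_l}-i_{k_l-1})\prod_{a\ne l}w^{r_a}_{k_a}\Big]_\Omega.$$
Let $\mathcal J_{\beta,\Omega}\subset\mathcal A_\beta$ be the span of these elements, and define
$$\mathcal W_{\beta,\Omega}=\{f\in\mathcal A_\beta:\ (j\nu-\omega R)f\in\mathcal J_{\beta,\Omega}\}.$$

We use two more linear maps. To obtain $\rho_\Omega f$, substitute one variable $c$ for every $i_n$, discard the pure powers of $c$, and replace each remaining monomial $c^pg(q)$ by $c^p[g]_\Omega$. Let $\lambda(f)$ be the value of $f$ at $w\equiv1$.

**Lemma 3.6.** *Within $\mathcal A_\beta$, we have $\mathcal J_{\beta,\Omega}=\ker\rho_\Omega$ for $\Omega\neq0$, and $\mathcal J_{\beta,0}=\ker\rho_0\cap\ker\lambda$. A system $\mathbf Z\in\mathcal V(d,m)$ satisfies (4) on all test inputs if and only if*
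$$K(\Omega)\in\bigoplus_{\beta=1}^d\mathcal W_{\beta,\Omega}\quad\text{for all }\Omega\in[-\pi,\pi].\tag{5}$$

*Proof.* Each generator $\gamma$ lies in the stated kernel.

Conversely, take a monomial $f$ in $i,q$ with indices in $[-m:0]$. Moving one $i$-factor by one step within $[-m:0]$ changes $[f]_\Omega$ by an element of $\mathcal J_{\beta,\Omega}$. Move all $i$-factors to the largest index of a $q$-factor, or to $0$ if there is none. It follows that $\mathcal A_\beta/\mathcal J_{\beta,\Omega}$ is spanned by $i_0^\beta$ and the monomials $i_0^pg$, where $g$ is a nonconstant normal monomial in $q$.

The images $\rho_\Omega(i_0^pg)=c^pg$ are linearly independent. Moreover,
$$i_0^\beta\equiv[i_{-1}^\beta]_\Omega=e^{-j\Omega}i_0^\beta,$$
so $i_0^\beta\in\mathcal J_{\beta,\Omega}$ when $\Omega\ne0$. At $\Omega=0$ we use $\lambda(i_0^\beta)=1$ instead. This proves the first statement.

The difference of the two sides of (4) is the output of the system with symbol $f(\Omega)=(j\nu-\omega R)K(\Omega)$. Let $f_\beta$ be its degree $\beta$ part. On the input $c+jq$, the constant part of this output is $\sum_\beta\lambda(f_\beta(0))c^\beta$. The remainder has transform $\langle\rho_\Omega f(\Omega),jq\rangle_\Omega$. By comparison of coefficients and continuity, both vanish for all $c,q$ exactly when $f_\beta(\Omega)\in\mathcal J_{\beta,\Omega}$ for all $\beta$ and $\Omega$. ∎

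We now compute the symbol of $\mathbf D_0\mathbf F_\tau\mathbf M$. Put
$$X(t)=\tfrac12\big(w^+_{\lfloor t\rfloor}e^{j\omega t}+w^-_{\lfloor t\rfloor}e^{-j\omega t}\big),\qquad Y(s)=\prod_aX(s-\tau_a).$$
Since $M$ is an integer, $y(n+s)$ is the polynomial $Y(s)$ evaluated at $w[n+\cdot]$. Splitting $\hat y(\nu)$ into unit intervals gives the symbol
$$K_\tau(\Omega)=\int_0^1e^{-j\nu s}[Y(s)]_\Omega\,ds.\tag{6}$$
It is jointly continuous in $(\tau,\Omega)$, and it lies in $\mathcal A_\beta$ when $\tau\in[0,\theta]^\beta$. The integrand has period $1$, so
$$K_{\tau+s\mathbf 1}(\Omega)=e^{-j\nu s}K_\tau(\Omega).\tag{7}$$

The next lemma is the main step.

**Lemma 3.7.** *For every $\beta\ge1$ and $\Omega\in[-\pi,\pi]$, the complex span $\mathcal K$ of $\{K_\tau(\Omega):\tau\in(0,\theta)^\beta\}$ equals $\mathcal W_{\beta,\Omega}$.*

*Proof.* We drop the subscripts on $\mathcal J$ and $\mathcal W$. Between integers, $X'=\omega RX$. At the integer $n$, $X$ jumps by $i_n-i_{n-1}$.

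Suppose $\tau$ has distinct fractional parts, and let $(k^l,l)$ be the edges of its tour. Over one period, the jumps of the integrand in (6) and the integral of its derivative add up to zero. Therefore
$$(j\nu-\omega R)K_\tau(\Omega)=2^{1-\beta}\sum_{l=1}^\beta\ \sum_{(r_a)_{a\ne l}}e^{-j\xi\cdot\tau}\,\gamma(r,k^l,l),\tag{8}$$
where the frequency vector $\xi$ of a term is given by
$$\xi_a=\omega r_a\quad(a\ne l),\qquad\xi_l=\nu-\omega\sum_{a\ne l}r_a.$$
Thus $K_\tau(\Omega)\in\mathcal W$. By continuity, this holds for all $\tau\in[0,\theta]^\beta$. In particular, $\mathcal K\subset\mathcal W$.

For the reverse inclusion, put $\mathcal Q=(j\nu-\omega R)\mathcal K\subset\mathcal J$. We use the following elementary fact. If a combination of linearly independent scalar functions with vector coefficients takes all its values in a subspace, then each coefficient lies in that subspace.

Call a term of (8), and its generator $\gamma$, *resonant* if $\xi_l=\pm\omega$. Since $|\Omega|\le\pi<\omega$, this requires $\Omega=0$ and $\beta$ odd. For a resonant term there is a unique sign $r_l$ with $h(r)=1$, and then $\xi=\omega r$.

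The frequency vector of a nonresonant term has exactly one coordinate outside $\{\pm\omega\}$. It therefore occurs in no other term. Distinct exponentials are linearly independent on any ball, so Lemma 3.5 gives:

1. Every nonresonant generator lies in $\mathcal Q$.
2. If $\Omega=0$ and $h(r)=1$, then $\sum_l\gamma(r,k^l,l)\in\mathcal Q$ for every tour.

*Case 1: $\Omega\ne0$ or $\beta$ is even.* There are no resonant terms, so $\mathcal Q=\mathcal J$. The eigenvalues $j(\nu-h(r)\omega)$ of $j\nu-\omega R$ are nonzero. Hence $\mathcal K=\mathcal W$.

*Case 2: $\Omega=0$ and $\beta$ is odd.* Let $\mathcal E=\ker(j-R)\subset\mathcal A_\beta$, and let $\Pi$ be the projection onto $\mathcal E$ along the other eigenspaces of $R$.

We first show that $\mathcal E\subset\mathcal K$. By (6),
$$K_\tau(0)=2^{-\beta}\sum_re^{-j\omega r\cdot\tau}\int_0^1e^{j\omega(h(r)-1)s}\,[w^r_{\lfloor s\mathbf 1-\tau\rfloor}]_0\,ds.$$
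Each integral is a Fourier coefficient of a periodic step function, whose jump at $\tau_l$ is
$$[w^r_{k^l}]_0-[w^r_{k^l-\delta_l}]_0.\tag{9}$$
Let $\tau$ vary in a ball from Lemma 3.5(a). If $h(r)\ne1$, the integral is a combination of pure exponentials in $\tau$. If $h(r)=1$, it is affine in $\tau$, and the coefficient of $\tau_l$ is the negative of (9).

The functions $\tau_le^{-j\omega r\cdot\tau}$ and the pure exponentials are linearly independent. Hence (9) lies in $\mathcal K$ for every edge and every $r$ with $h(r)=1$. The box is connected by its edges, so all the monomials spanning $\mathcal E$ are congruent modulo $\mathcal K$ to
$$(w_0^+)^{(\beta+1)/2}(w_0^-)^{(\beta-1)/2}.$$
This monomial is a nonzero multiple of $K_{s\mathbf 1}(0)$ for $0<s<\theta$. Thus $\mathcal E\subset\mathcal K$.

We next show that
$$\mathcal J\cap\ker\Pi\subset\mathcal Q.\tag{10}$$
Fix one $r$ with $h(r)=1$. All other such sign vectors are permutations of it, and at $\Omega=0$ the generators are invariant under translation by $\mathbf 1$. So every resonant generator equals $\gamma(r,k,l)$ for this $r$ and some edge in the box.

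For $k$ in the box, choose a path from $0$ to $k$ that raises one coordinate by one at each step. Let $\Phi(k)\in\mathcal J/\mathcal Q$ be the sum of $\gamma(r,\cdot,\cdot)$ over its edges. This construction has three properties.

- **It is independent of the path.** Two paths differ by interchanges of consecutive steps in different coordinates. By Lemma 3.5(b), one route across the corresponding unit square extends to a tour. Replacing it by the other route gives another tour. By fact 2, the two routes have the same sum modulo $\mathcal Q$.
- **It is translation invariant.** If $k$ and $k+\mathbf 1$ are in the box, a path between them is one period of a tour. Hence $\Phi(k+\mathbf 1)=\Phi(k)$.
- **It is symmetric.** A permutation of coordinates that fixes $r$ leaves each summand unchanged, and so preserves $\Phi(k)$.

Two vectors $k$ give the same monomial $[w_k^r]_0$ exactly when they differ by such a permutation and a multiple of $\mathbf 1$. The distinct monomials $[w_k^r]_0$ form a basis of $\mathcal E$. Consequently, $\Psi[w_k^r]_0=\Phi(k)$ defines a linear map $\Psi:\mathcal E\to\mathcal J/\mathcal Q$.

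Since $i_n=(w_n^++w_n^-)/2$, a resonant generator satisfies
$$2\Pi\gamma(r,k,l)=[w_k^r]_0-[w^r_{k-\delta_l}]_0.$$
Its class in $\mathcal J/\mathcal Q$ is therefore $2\Psi\Pi\gamma$. The same holds for a nonresonant generator, because then $\Pi\gamma=0$ and $\gamma\in\mathcal Q$. By linearity, the class of every $f\in\mathcal J$ is $2\Psi\Pi f$. This proves (10).

Finally, let $f\in\mathcal W$. Then $(j-R)f\in\mathcal J\cap\ker\Pi\subset(j-R)\mathcal K$. Hence $f\in\mathcal K+\mathcal E=\mathcal K$. ∎

We can now finish the proof of Theorem 3.1. Let $\mathcal C$ be the uniform closure of the real span of the symbols $K_\tau$, with $\tau\in[0,\theta]^\beta$ and $\beta\le d$. By Lemmas 3.3, 3.4 and 3.6, it suffices to show that $\mathcal C$ is the set of continuous symbols satisfying (5). Every $K_\tau$ satisfies (5), and this condition is linear and closed. That gives one inclusion.

For the other, let $\tau$ lie in an open cube $(0,\theta)^\beta$. Difference quotients in $s$ of (7) show that $(j\nu)^pK_\tau\in\mathcal C$ for all $p\ge0$. Real polynomials in $j\nu$ are the functions $a(\nu^2)+j\nu b(\nu^2)$, with $a,b$ real polynomials. Because $\nu\ge\pi$, the Weierstrass theorem makes these dense among the continuous complex functions of $\Omega$. Thus $\varphi K_\tau\in\mathcal C$ for every continuous complex function $\varphi$.

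We conclude by the usual partition of unity argument. Let $K$ be continuous and satisfy (5), and let $\varepsilon>0$. By Lemma 3.7, at each frequency $K$ agrees with a finite complex combination of such $K_\tau$. That combination is within $\varepsilon$ of $K$ in a neighborhood of the frequency. Choose a finite cover by these neighborhoods and join the combinations with a continuous partition of unity. The result lies in $\mathcal C$ and is within $\varepsilon$ of $K$ everywhere. Hence $K\in\mathcal C$. ∎

### Proof of Theorem 3.2

By Lemma 3.4, it suffices to treat $\mathbf D_0\mathbf F_\tau\mathbf M$. On $(s_{l-1},s_l)$ we have $Y(s)=\sum_hc_{l,h}e^{jh\omega s}$. Therefore (6) becomes
$$K_\tau(\Omega)=\sum_{l,h}L_{l,h}(\Omega)[c_{l,h}]_\Omega,\qquad L_{l,h}(\Omega)=\frac{e^{j(h\omega-\nu)s_l}-e^{j(h\omega-\nu)s_{l-1}}}{j(h\omega-\nu)},\tag{11}$$
with the removable singularity filled in. The polynomials $c_{l,h}$ and $c_{l,-h}$ are complex conjugates. Replacing each nonzero pair with $h\neq0$ by its real and imaginary parts gives a representation with the stated number of branches.

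Now take any representation, with polynomials $f_1,\dots,f_P$. Write $[\,\cdot\,]_z$ for $[\,\cdot\,]_\Omega$ with $e^{j\Omega}$ replaced by an indeterminate $z$. We work in the vector space over $\mathbb C(z)$ spanned by the finitely many normal monomials involved.

Let $\mu$ be a linear functional that annihilates every $[f_a]_z$. After clearing denominators, its coefficients and the values $\mu_{l,h}=\mu[c_{l,h}]_z$ are Laurent polynomials. Uniqueness of the symbol gives
$$\sum_{l,h}\mu_{l,h}(e^{j\Omega})L_{l,h}(\Omega)=0\quad\text{for almost every }\Omega.$$

Distinct exponentials are linearly independent over the rational functions. So the functions $e^{j\Omega t}/(h\omega-\nu)$, for distinct pairs $(t,h)$, are linearly independent over $\mathbb C$. Group the terms by $h$ and by the class of $t$ modulo $1$. This yields
$$\mu_{1,h}=\mu_{2,h}=\dots=\mu_{\kappa,h},\qquad\mu_{1,h}=z^{-1}\mu_{\kappa,h}.$$
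Thus every $\mu_{l,h}$ is zero. It follows that each $[c_{l,h}]_z$ lies in the span of $[f_1]_z,\dots,[f_P]_z$.

Different pairs $(l,h)$ involve disjoint sets of normal monomials in $w^\pm$. Indeed, such a monomial determines $h$. The sum of its time indices modulo $d$ is invariant under translation, and it determines $l$, because $\sum_a k_a(l)$ increases strictly from one interval to the next and gains exactly $d$ per period. The nonzero $[c_{l,h}]_z$ are therefore independent, and $P$ is at least their number.

Finally, the value of $c_{l,h}$ at $w\equiv1$ is $2^{-d}\sum_{h(r)=h}e^{-j\omega r\cdot\tau}$, a nonzero trigonometric polynomial in $\tau$. For almost every $\tau$, none of these values vanishes and $\kappa=d$. ∎

## 4 Size of the Compensator Structure

The compensator proposed in [1] is the first-order inverse $2\mathbf I-\mathbf S$, so approximating it amounts to approximating $\mathbf S$. We now determine how many basis systems this takes.

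Let $\mathcal S_1\subset\mathcal S(d,\theta)$ consist of the systems obtained from (1) with $\sum_k|b_k|\le1$. Its Kolmogorov width is
$$\varepsilon_n=\inf_{\mathbf C_1,\dots,\mathbf C_n}\ \sup_{\mathbf S\in\mathcal S_1}\ \inf_{a\in\mathbb R^n}\Big\|\mathbf S-\sum_{k=1}^na_k\mathbf C_k\Big\|.$$
The $\mathbf C_k$ are arbitrary systems of finite norm. They need not be polynomial or have finite memory. Put $m=\lceil\theta\rceil$ and
$$N=\binom{2m+2+d}{d}-\binom{2m+d}{d}-\binom{m+1+d}{d-1}.\tag{12}$$

**Theorem 4.1.** *For fixed $M$, $d$ and $\theta>0$, there are constants $C_1,C_2>0$ such that*
$$(C_1/n)^{n/N}\le\varepsilon_n\le(C_2/n)^{n/N}\qquad(n\ge1).$$
*Consequently, the least $n$ with $\varepsilon_n\le\varepsilon$ is $(N+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* We begin by solving the linear constraints. Call a normal monomial in $i,q$ *dependent* if it has the form $i_0^{p+1}g$, where $p\ge0$ and $g$ is a monomial, possibly $1$, in $q_{-m},\dots,q_0$. Call the other normal monomials of $\mathcal A$ *free*. Write $K^g$ for the coefficient of $g$ in a symbol $K$.

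**Lemma 4.2.** *There are $N$ free monomials. There are fixed continuous symbols $U_g$ such that every $K$ satisfying (5) has the form*
$$K(\Omega)=\sum_{g\ \mathrm{free}}K^g(\Omega)\,U_g(\Omega).$$
*For $\Omega\ne0$, the space in (5) has dimension $N$.*

*Proof.* The normal monomials are those with indices in $[-m:0]$ that involve index $0$. The first two terms of (12) count them. Dividing by $i_0$ identifies the dependent ones with the monomials of degree at most $d-1$ in $m+2$ variables, which gives the third term.

Consider the equation $\rho_\Omega(j\nu/\omega-R)f=0$ for $f\in\mathcal A$. The range of $\rho_\Omega$ has the basis $c^pq_0g$, indexed by the same pairs $(p,g)$ as the dependent monomials. Moreover,
$$\rho_\Omega(j\nu/\omega-R)(i_0^{p+1}g)=(p+1)c^pq_0g+(\text{terms divisible by }c^{p+1}).$$
So the equation is a square triangular system for the dependent coefficients, with constant nonzero diagonal and continuous entries. For a free monomial $g$, let $U_g$ be the solution whose free part is $g$. Lemma 3.6 now gives both claims. ∎

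By Lemmas 3.3 and 3.4, we may estimate symbols instead of systems. Below, $C$ denotes constants depending only on $M,d,\theta$.

*Upper bound.* Let $Y^g(s)$ be the coefficient of the normal monomial $g$ in $Y(s)$. It is real, is bounded by $2^d$, and vanishes outside $[0,\theta+1]$. Unfolding (6) gives
$$K^g_\tau(\Omega)=\int_0^{\theta+1}e^{-j\nu s}Y^g(s)\,ds.\tag{13}$$
Replace $e^{-j\nu s}$ by its Taylor polynomial of degree $p-1$. The pointwise error is at most $((\omega+\pi)(\theta+1))^p/p!$.

By Lemma 4.2, every symbol arising from $\mathcal S_1$ is thus within $(C/p)^p$ of the real span of the $pN$ symbols $(j\nu)^kU_g$, $0\le k<p$. Hence
$$\varepsilon_{pN}\le(C/p)^p.\tag{14}$$

*Lower bound.* By Lemmas 3.7 and 4.2, there are $\tau^1,\dots,\tau^N$, each in an open cube $(0,\theta)^\beta$ with $\beta\le d$, whose symbols are linearly independent over $\mathbb C$ at $\Omega=1$. By continuity, on some frequency interval of length $\Delta>0$ we have
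$$\max_a|\zeta_a|\le C\Big|\sum_a\zeta_aK_{\tau^a}(\Omega)\Big|\quad\text{for all }\zeta\in\mathbb C^N.\tag{15}$$

Choose $\eta\in(0,1/2]$ so that each $\tau^a+\eta\mathbf 1$ stays in its cube, and consider
$$\mathbf F=\sum_{a=1}^N\sum_{k=0}^{p-1}b_{a,k}\mathbf F_{\tau^a+(k\eta/p)\mathbf 1},\qquad b_{a,k}\in\mathbb R.$$
By (7), the symbol of $\mathbf D_0\mathbf{FM}$ is $\sum_aP_a(e^{-j\nu\eta/p})K_{\tau^a}(\Omega)$, where $P_a(z)=\sum_kb_{a,k}z^k$.

Take $p$ frequencies in the interval, spaced $\Delta/p$ apart. The corresponding points $z_0,\dots,z_{p-1}$ on the unit circle satisfy
$$|z_u-z_{u'}|\ge\frac{2\eta\Delta}{\pi p^2}|u-u'|.$$
The numerator of each Lagrange basis polynomial has absolute coefficient sum at most $2^{p-1}$. Interpolation therefore gives
$$\sum_k|b_{a,k}|\le\max_u|P_a(z_u)|\Big(\frac{\pi p^2}{\eta\Delta}\Big)^{p-1}\sum_{u=0}^{p-1}\frac1{u!\,(p-1-u)!}\le(Cp)^p\max_u|P_a(z_u)|.$$
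Together with (15), this shows that $\sum_{a,k}|b_{a,k}|\le(Cp)^p\|\mathbf{DHFM}\|$. So $\mathcal S_1$ contains the ball of radius $(Cp)^{-p}$ in a real subspace of dimension $pN$.

We now use the Krein–Krasnosel'skii–Milman theorem [8, Chapter II]: in any normed space, the unit ball of an $(n+1)$-dimensional subspace has Kolmogorov $n$-width $1$. It gives
$$\varepsilon_{pN-1}\ge(Cp)^{-p}.\tag{16}$$
Since $\varepsilon_n$ is finite and nonincreasing, (14) and (16) imply the stated bounds after adjusting the constants. Taking logarithms gives the last claim. ∎

The constants in Theorem 4.1 depend on $M$. For a large carrier frequency it is better to expand only $e^{-j\Omega s}$ in (13), and to use complex coefficients. This takes $2pN$ real coefficients and has error at most $C'(\pi(\theta+1))^p/p!$. Here $C'$ is independent of $M$, because $\mathbf B^{-1}$ and the symbols $U_g$ are bounded uniformly for $\omega\ge2\pi$. Polynomial approximation of the filters was proposed in [1], and is related to Farrow's fractional delay structure [9]. What is new here is the number $N$ of filters that must be fitted, and the lower bound (16).

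Table 1 lists the counts given by (12). Its first row has the degree and memory used in the simulation of [1].

**Table 1.** Number of adjustable filters.

| $d$ | $m$ | One per nonconstant monomial, as in [1] | After merging time shifts | $N$ |
|---|---|---|---|---|
| 3 | 1 | 34 | 25 | 15 |
| 3 | 2 | 83 | 49 | 34 |
| 5 | 1 | 125 | 105 | 70 |
| 5 | 2 | 461 | 336 | 266 |

When the delays are known, Theorem 3.2 applies instead. The cubic term simulated in [1] has $M=10$ and $\tau=(0.2,0.3,0.4)$. All factors $e^{-j\omega r\cdot\tau}$ equal $1$, so this term needs exactly $12$ branches. In general, many of the $4^d$ terms in [1] vanish or can be merged. However, at least $2^d$ distinct monomials remain when the delays are pairwise more than one sample apart, so in that case (11) reduces an exponential count to a quadratic one.

## 5 Discussion

Theorem 3.1 shows that the structure found in [1] is strictly larger than the closure of the realizable class, and that identity (3) accounts for the entire difference. It also shows that this closure depends on $\theta>0$ only through $\lceil\theta\rceil$. Volterra kernels that are finite real measures on $[0,\theta]^\beta$ give systems in the same closure, because $K_\tau$ is continuous in $\tau$.

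As $\omega\to\infty$, identity (3) formally becomes the infinitesimal form of phase homogeneity. At a finite carrier frequency the two conditions differ. A phase-homogeneous system in $\mathcal V(d,m)$ satisfies (3) exactly when $\partial\operatorname{Re}v=0$ for every test input. The standard model $v=w|w|^2$ gives $\operatorname{Re}v=c^3+cq^2$, and fails this test. It is therefore at positive distance from $\mathcal S(d,\theta)$ for every fixed $M$, $d$ and $\theta$. For $d\ge3$ this distance is $O(1/M)$, as (11) shows for $\mathbf Fx=\frac43x^3$.

The proofs use the rectangular hold, the integer ratio $M$, and inputs with unrestricted spectrum. The converse in Theorem 3.1 concerns limits, and it does not bound the coefficients of the approximating CT systems. The results describe $\mathbf S$ and the first-order compensator $2\mathbf I-\mathbf S$; they do not characterize the exact inverse $\mathbf S^{-1}$.
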